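# The Fun Need Not End: Douglas–Rachford and Sudoku Puzzle — Limit Cycles and Failure from Random Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas–Rachford method solves Sudoku puzzles remarkably well in experiments, but the existing analysis takes global convergence as a hypothesis. We show that this hypothesis can fail for nearly all starting points. We construct easy $s\times s$ puzzles with a unique solution on which the method, started from a Gaussian random point, never finds the solution, with probability at least $1-\exp(-s^c)$. We also describe what the method does in general. On every solvable puzzle and from almost every starting point, it converges with linear rate $\sqrt5/5$ to a cycle whose mean solves the linear programming relaxation. The possible limits of the shadow sequence are exactly the quarter-integral points of that relaxation, and every half-integral point attracts an open set.

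**Keywords:** Douglas–Rachford · Feasibility problem · Sudoku puzzle · Limit cycle · Random initialization

**AMS subject classification:** 65K05 · 90C26 · 90C27 · 37N40

## 1 Introduction

A feasibility problem asks for a point common to several sets. When projections onto the sets are cheap, a standard choice is the Douglas–Rachford (DR) method. Its convergence theory rests on convexity, yet Elser, Rankenburg and Thibault [9] found that it also solves combinatorial problems. Sudoku has since become the usual illustration [1, 13].

Tovey and Liang [14] explained the last phase of a successful run. If DR converges on a Sudoku puzzle and the limit is non-degenerate, the local rate is $\sqrt5/5$ for every puzzle size. They assume global convergence, observe it in all their Sudoku trials of the undamped method, and close by asking when the method fails. This leaves two questions.

- If a puzzle has a unique solution, does DR find it from a random starting point, given enough time?
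- What does DR do when it does not find a solution?

We answer both.

1. **Failure from random starts.** Our main result, Theorem 5.1, gives a negative answer to the first question. On an explicit family of uniquely solvable puzzles, the probability of ever finding the solution is at most $\exp(-s^c)$. Independent restarts therefore need superpolynomial time, although a few steps of look-ahead solve these puzzles.
2. **Global convergence to cycles.** From almost every starting point, DR converges linearly to a periodic orbit (Theorem 4.1). This holds for general rational finite sets and affine subspaces. For Sudoku the rate is $\sqrt5/5$, with no convergence or non-degeneracy hypothesis.
3. **Limits of the shadow sequence.** A point is a possible limit if and only if it solves the relaxed puzzle and has entries in $\frac14\mathbb Z$ (Theorem 4.2). We deduce failure on an open set for an explicit $9\times9$ puzzle with a unique solution, with or without damping.

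**Relation to Prior Work.** Aragón Artacho, Borwein and Tam [1] found by experiment a puzzle that DR rarely solves within their iteration limit. We know of no earlier proof of failure with positive probability on a uniquely solvable puzzle. Global results for finite sets are available when the other set is a half-space [2] or a hyperplane [5], and small cycling examples appear in [4, 5]. The small-step limit of the relaxed method is studied in [11].

Our boundedness argument uses the perceptron cycling theorem [6]. The passage to periodic orbits adapts ideas from piecewise isometries and contractions [7, 8, 10], with the starting point playing the part of the generic parameter. Fractional solutions are a familiar obstacle in iterative decoding, where they are called pseudo-codewords [15].

**Paper Organization.** Section 2 collects three tools. Section 3 describes the algorithm and the puzzle. Section 4 treats cycles and limits, first in general and then for Sudoku. Section 5 proves the main result.

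## 2 Preliminaries

We write $P_C$ for the possibly set-valued projection onto $C$. Linear forms are identified with vectors.

**Two subspaces.** The following is proved in [3].

**Lemma 2.1.** *Let $U,S$ be linear subspaces with $U\cap S=\{0\}$, and let $M=\mathrm{Id}-P_S+P_U(2P_S-\mathrm{Id})$. Let $\Pi$ be the projection onto $U^\perp\cap S^\perp$, and let $\rho=\|P_UP_S\|<1$. Then $\|M\|\le1$, $M\Pi=\Pi M=\Pi$ and $\|M^k-\Pi\|\le\rho^k$.*

**Bounded chains.** We need the theorem of Block and Levin [6] with a threshold, and include the proof.

**Lemma 2.2.** *Let $A$ be a finite set of vectors and $\kappa\ge0$. Call $(y_k)$ a chain if $y_{k+1}=y_k+a_k$ with $a_k\in A$ and $\langle y_k,a_k\rangle\le\kappa$. There is $R$ such that every chain satisfies $\|y_k\|\le\|y_0\|+R$.*

*Proof.* We may assume $y_0\in\operatorname{span}A$, and we use induction on the dimension of this span. Suppose no $R$ exists. Cutting off initial segments, we obtain finite chains with $\|y_0\|\to\infty$ whose norm never falls below $\|y_0\|$ and ends above $\|y_0\|+1$. Along a subsequence, $y_0/\|y_0\|\to e$.

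While only steps in $A\cap e^\perp$ are used, the component along $e$ is constant. The other component is a chain of initial norm $o(\|y_0\|)$, so by induction its norm grows by $O(1)$. Hence $\|y_k\|\le\|y_0\|+o(1)$ and $y_k/\|y_k\|\to e$ on this segment. A first step $a\notin e^\perp$ must therefore occur, and $\langle y_k,a\rangle\le\kappa$ forces $\langle e,a\rangle<0$. Then $\|y_{k+1}\|\le\|y_0\|+\langle e,a\rangle+o(1)<\|y_0\|$, a contradiction. ∎

**Matchings.** König's theorem states that the edges of a $q$-regular bipartite multigraph split into $q$ perfect matchings.

## 3 Problem and algorithm

We seek a point of $C_1\cap\dots\cap C_m\subset\mathbb R^n$ under the following assumptions.

- **(A.1)** $C_1,\dots,C_r$ are finite subsets of $\mathbb Q^n$, and $r\ge2$.
- **(A.2)** The remaining sets, if any, are affine subspaces defined by rational equations.
- **(A.3)** The *relaxation* $\mathcal P=\bigcap_i\operatorname{conv}C_i$ is non-empty.

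### 3.1 Douglas–Rachford splitting method

**Algorithm 1 (DR in the product space).** Choose $z_0=(z_{1,0},\dots,z_{m,0})$. For $k\ge1$ and $i=1,\dots,m$, set
$$
x_k=\frac1m\sum_j z_{j,k-1},\qquad w_{i,k}=2x_k-z_{i,k-1},\qquad u_{i,k}\in P_{C_i}(w_{i,k}),\qquad z_{i,k}=z_{i,k-1}+u_{i,k}-x_k .
$$

We call $(x_k)$ the *shadow sequence*. Note that $x_{k+1}=\frac1m\sum_iu_{i,k}$.

### 3.2 Sudoku puzzle

We use the binary model of [1, 13, 14], with $m=5$ and $r=4$. An *entry* is a triple (row, column, digit), so $n=s^3$. The entries are partitioned in four ways into *blocks* of size $s$. A block of type 1 fixes a cell. A block of type 2, 3 or 4 fixes a digit together with a row, a column or a box, respectively.

For $i\le4$, the set $C_i$ consists of the binary vectors with exactly one $1$ in each block of type $i$. The set $C_5$ is defined by $x(v)=1$ for each given entry $v$.

We call $w_{i,k}(v)$ the *score* of $v$ in its block of type $i$. The projection onto $C_i$ lets each block *pick* an entry of highest score, and that score is the *level* of the block. A block is *solved* if it contains a given entry. A *candidate* is an entry whose four blocks are all unsolved.

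**Lemma 3.1 (Scores).** *Fix an entry $v$ that is not given, and drop it from the notation. Let $\zeta=(z_{1,0},\dots,z_{5,0})$ and $n_k=\sum_{i\le4}u_{i,k}$. For $i\le4$, let $\eta_{i,k}=\frac14\sum_{j\le4}z_{j,k}-z_{i,k}$. Then $\sum_i\eta_{i,k}=0$ and*
$$
\eta_{i,k}=\eta_{i,k-1}+\tfrac14n_k-u_{i,k},\qquad w_{i,k}=\eta_{i,k-1}+\varphi_k(\zeta)+\sum_{j=1}^{k-1}h_j\,n_{k-j}. \tag{1}
$$
*Here $h_1=0.15$, $h_2=0.11$ and $5h_{j+1}=2h_j-h_{j-1}$ for $j\ge2$. The linear form $\varphi_k$ is orthogonal to each of the forms $\zeta\mapsto\eta_{i,0}$, and $\|\varphi_k\|=O(5^{-k/2})$. The form $a_{i,k}=\eta_{i,0}+\varphi_k$ satisfies*
$$
\|a_{i,k}\|^2=\tfrac34+\|\varphi_k\|^2\le1 .
$$

*Proof.* The recursion for $\eta$ is immediate. Since $u_{5,k}=w_{5,k}$, we have $z_{5,k}=x_k$. With $x_0=z_{5,0}$, this gives
$$
5x_{k+1}=n_k+2x_k-x_{k-1},\qquad w_{i,k}-\eta_{i,k-1}=\tfrac14(3x_k+x_{k-1}). \tag{2}
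$$
The characteristic roots are $(1\pm2\mathrm i)/5$, and solving the recursion gives (1). The form $\varphi_k$ depends only on $\zeta_1+\dots+\zeta_4$ and $\zeta_5$, which proves orthogonality. If $v$ is never picked, $\zeta$ evolves by an operator $M$ as in Lemma 2.1, and the scores are coordinates of a reflection of the state. Hence $\|a_{i,k}\|\le1$. ∎

The recursion gives $h_3=0.014$, $h_4=-0.0164$, $h_5=-0.00936$ and $h_6=-0.000464$. It also gives $\sum_{j\ge7}|h_j|\le\frac12(3|h_6|+|h_5|)<0.0054$. Consequently
$$
-0.032<\sum_{j\in I}h_j<0.28\quad\text{for every set } I \text{ of indices}. \tag{3}
$$
In particular, a pick by one block raises all later scores of that entry in its other three blocks.

**Example 3.2.** The following puzzle has 13 empty cells, shown with their candidates.
$$
\begin{array}{|ccc|ccc|ccc|}\hline
\{1,2,3\}&\{1,2\}&\{1,3\}&7&8&4&5&6&9\\
4&5&6&9&1&2&3&7&8\\
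7&8&9&6&3&5&2&1&4\\\hline
\{1,3\}&\{1,4\}&2&\{3,4\}&7&8&6&9&5\\
5&6&\{3,4\}&\{3,4\}&9&1&8&2&7\\
8&9&7&2&5&6&4&3&1\\\hline
\{1,2\}&3&\{1,4\}&8&\{2,4\}&7&9&5&6\\
6&\{2,4\}&5&1&\{2,4\}&9&7&8&3\\
9&7&8&5&6&3&1&4&2\\\hline
\end{array}
$$
A $2$ in cell $(1,1)$ forces $3$ in $(1,3)$ and $4$ in $(7,3)$, leaving nothing for $(5,3)$. A $3$ forces $2$ in $(1,2)$ and $4$ in $(4,2)$, leaving nothing for $(8,2)$. A $1$ forces all other cells and gives the unique solution.

Call the digit $1$ in cell $(1,1)$ the *key entry*, and the other 26 candidates *half entries*. Each of the 52 unsolved blocks contains exactly two half entries. Puzzle solvers know this pattern as a bivalue universal grave. Giving value $\frac12$ to the half entries, $1$ to the given entries and $0$ to the rest defines a point $p^\circ\in\mathcal P$.

## 4 Global behaviour of Douglas–Rachford splitting

### 4.1 Convergence to cycles

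Let $S$ be the diagonal of $(\mathbb R^n)^m$. Let $U$ be the direction space of $\{0\}^r\times C_{r+1}\times\dots\times C_m$, and define $M,\Pi,\rho$ as in Lemma 2.1. For Sudoku $\rho=\sqrt5/5$, as computed in [14].

**Theorem 4.1 (Global convergence to a cycle).** *Assume (A.1)–(A.3).*

1. *Every DR orbit is bounded, and every cluster point of $\frac1k\sum_{j\le k}x_j$ lies in $\mathcal P$.*
2. *For almost every $z_0$, the sequences $u_{1,k},\dots,u_{r,k}$ are uniquely determined and eventually periodic. There is a periodic DR orbit $(\bar z_k)$ with $\|z_k-\bar z_k\|=O(\rho^k)$, and the mean of its shadow lies in $\mathcal P$.*

*Proof.* After a rational translation, $0\in\mathcal P$. The iteration becomes
$$
z_k=Mz_{k-1}+f_k,\qquad f_k\in P_F\big((2P_S-\mathrm{Id})z_{k-1}\big),\qquad F=C_1\times\dots\times C_r\times\{0\}^{m-r}.
$$
Restrict $z_0$ to a fixed ball. The constants below may depend on it.

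*Boundedness.* By Lemma 2.1, $(\mathrm{Id}-\Pi)z_k$ is bounded. Put $y_k=\Pi z_k$. Then $y_k=y_{k-1}+\Pi f_k$ and $w_k=-y_{k-1}+O(1)$. Since $f_k$ is nearest to $w_k$, we have $\langle w_k,f_k\rangle\ge\langle w_k,f\rangle-O(1)$ for all $f\in F$. As $0\in\operatorname{conv}F$, it follows that $\langle y_{k-1},\Pi f_k\rangle\le O(1)$. Lemma 2.2 bounds the orbit. The identity $z_{i,k}-z_{i,0}=\sum_{j\le k}(u_{i,j}-x_j)$ completes part 1.

*Absence of ties.* Let $w_i(z)$ be the $i$-th component of $(2P_S-\mathrm{Id})z$. The choice of $f_k$ is governed by the signs of the affine functions
$$
g(z)=\|w_i(z)-c\|^2-\|w_i(z)-c'\|^2,\qquad i\le r,\quad c\ne c'\in C_i .
$$
The linear part $g'$ of $g$ does not vanish on the range of $\Pi$. To see this, put $c-c'$ in slot $i$, its negative in another slot among the first $r$, and zero elsewhere. Thus $z_0\mapsto g(M^kz_0+b)$ is never constant. Only countably many vectors $b$ can occur, so almost every orbit satisfies $g(z_k)\ne0$ for all $g$ and $k$. Let $Z$ be the bounded set of all points on such orbits.

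*Counting words.* Let $N(l)$ be the number of words $(f_1,\dots,f_l)$ generated from points of $Z$. We claim $N(l)=e^{o(l)}$.

Fix $l$ and $\xi\in\overline Z$. The word is determined by finitely many functions $g(M^jz+b)$ with $j<l$. Near $\xi$, each has constant sign or vanishes at $\xi$. In the second case it equals $g'(M^j(z-\xi))$, whatever $b$ is. So near $\xi$ the word depends on the signs of $O(l)$ linear forms, which leaves at most $\pi(l)$ words for a fixed polynomial $\pi$.

By compactness there is $\delta_l>0$ such that every subset of $Z$ of diameter at most $\delta_l$ generates at most $\pi(l)$ words. Points with a common word do not move apart, because $\|M\|\le1$. Hence $N(jl)\le c_l\,\pi(l)^j$ for all $j$, which proves the claim.

*A uniform margin.* For $k\ge l$,
$$
z_k=\Pi z_0+\sum_{j\le k}\Pi f_j+\sum_{j<l}(M^j-\Pi)f_{k-j}+(M^l-\Pi)z_{k-l}.
$$
The first sum lies in a bounded part of a lattice, since $\Pi$ and $F$ are rational. Thus there is a set $E_l$ of $O(N(l))$ numbers, independent of $z_0$ and $k$, such that $g(z_k)$ is within $O(\rho^l)$ of $g'(\Pi z_0)-E_l$.

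Fix $\tilde\rho\in(\rho,1)$. The points $z_0$ for which some $g'(\Pi z_0)$ is within $2\tilde\rho^{\,l}$ of $E_l$ have measure $O(N(l)\tilde\rho^{\,l})$, which tends to zero. Almost every $z_0$ avoids this set for some large $l$. For such a point, $\inf_{g,k}|g(z_k)|>0$.

*The cycle.* Choose $k_1$ and $q\ge1$ with $z_{k_1+q}$ close to $z_{k_1}$. By the margin and $\|M\|\le1$, the two points generate the same word forever. So $z_{k+q}-z_k=M^{k-k_1}(z_{k_1+q}-z_{k_1})$ for $k\ge k_1$. The image of this vector under $\Pi$ is constant, hence zero by boundedness. Therefore $\|z_{k+q}-z_k\|=O(\rho^k)$, and the orbit converges at this rate along each residue class modulo $q$. The limits form a DR orbit, and part 1 locates its mean. ∎

### 4.2 Sudoku and $s$-queens puzzles

A cycle of period one yields a solution. The next theorem shows that longer cycles occur even when the shadow converges.

**Theorem 4.2 (Limits of the shadow sequence).** *Consider a solvable Sudoku puzzle.*

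1. *A point $p$ is the limit of the shadow of some DR orbit if and only if $p\in\mathcal P\cap\frac14\mathbb Z^n$. Whenever $x_k\to p$, we have $\|x_k-p\|=O(5^{-k/2})$.*
2. *If $p\in\mathcal P\cap\frac12\mathbb Z^n$, then $x_k\to p$ for an open set of starting points meeting $[0,1]^{5n}$. If $p$ is not integral, these orbits converge to cycles of period two.*

*Proof.* Suppose $x_k\to p$. Then $p\in\mathcal P$ by Theorem 4.1. At an entry that is not given, (2) shows that the integers $n_k$ tend to $4p$. They are therefore eventually constant, and (2) gives the rate. At a given entry, $x_{k+1}=(n_k+1)/5$ is eventually equal to $1$.

Conversely, let $p\in\mathcal P$ with $qp$ integral, where $q\in\{2,4\}$. Join each block to each of its entries $v$ by $qp(v)$ parallel edges. Blocks have degree $q$. Split each entry $v$ into $4p(v)$ vertices of degree $q$. König's theorem gives a $q$-periodic *schedule* $u_{i,k}\in C_i$, $i\le4$, such that
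$$
\sum_{i\le4}u_{i,k}=4p,\qquad \sum_{k=1}^qu_{i,k}=qp .
$$
Let $w_{i,k}$ be the periodic solution of $w_{i,k+1}=w_{i,k}+p-u_{i,k}$ with mean $p$. Then $\sum_{i\le4}w_{i,k}$ is constant, so it equals $4p$. Where $p(v)\in\{0,1\}$, the score is $p(v)$. Up to a cyclic shift, the other cases are:

| picks | scores |
|---|---|
| $1,0,0,0$ | $\frac58,-\frac18,\frac18,\frac38$ |
| $1,0,1,0$ | $\frac34,\frac14,\frac34,\frac14$ |
| $1,1,0,0$ | $1,\frac12,0,\frac12$ |
| $0,1,1,1$ | $\frac38,\frac98,\frac78,\frac58$ |

Thus $u_{i,k}$ is a nearest point to $w_{i,k}$ in $\{0,1\}^n$, and hence in $C_i$. Setting $z_{i,k-1}=2p-w_{i,k}$ for $i\le4$ and $z_{5,k}=p$ gives a DR orbit with $x_k=p$. This proves part 1.

For $q=2$, this orbit lies in the unit cube and has no ties within any block. Since $\|M\|\le1$, all nearby starting points generate the same picks. The difference between the two orbits tends to a vector in the range of $\Pi$, which lies in $S^\perp$. So the shadow still tends to $p$. If $p$ is not integral, the picks alternate and the limiting cycle has period two. ∎

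Applied to $p^\circ$, part 2 gives an open set of starting points from which DR never picks the key entry of Example 3.2. The shadow converges at the same rate as in a successful run.

**Remark 4.3 (Damping).** The damped method of [12, 14] replaces $x_k$ in slot $i$ by $(z_{i,k-1}+\gamma x_k)/(1+\gamma)$. Let $p$ be half-integral and keep $z_{5,k}=p$. For $\gamma>1$, the two-periodic schedule is realized by
$$
z_{i,k}=p+\tfrac{1+\gamma}{1+2\gamma}(u_{i,k}-p),\qquad w_{i,k}=p+\tfrac{\gamma-1}{1+2\gamma}(u_{i,k}-p).
$$
For $\gamma<1$, either phase $u$ of the schedule gives a fixed point $z_i=p+(1+\gamma)(u_i-p)$, with $w_i=p+(1-\gamma)(u_i-p)$. The picks are strict and the linear part is non-expansive. So Example 3.2 has an open set of failures for every $\gamma\ne1$.

**Remark 4.4 ($s$-queens).** The model in [14] has four binary sets. For $s\ge4$, take a solution $a$ and its mirror image $b\ne a$. Let two sets pick $a,b,a,\dots$ and the other two pick $b,a,b,\dots$. The same construction gives an open set on which $x_k\to(a+b)/2$ and $z_k$ does not converge. Global convergence thus fails on every board, although here the individual picks are solutions.

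## 5 Failure from random starting points

Theorem 4.2 does not show that a random start is likely to be trapped. In a large puzzle, an unsolved block spends order $s$ steps picking entries that are not candidates, and it reaches its candidates at widely separated times. We will show that the cycle can be assembled one entry at a time during this search.

**Theorem 5.1 (Failure from random starts).** *There are $c>0$ and, for each $s=9t^2$, an $s\times s$ puzzle with a unique solution $x^\star$, with the following property. Fix $\sigma>0$, and let the $5s^3$ coordinates of $z_0$ be independent $\mathcal N(0,\sigma^2)$ variables. For all large $s$, with probability at least $1-\exp(-s^c)$, there is an entry $v$ with $x^\star(v)=1$ such that*
$$
u_{1,k}(v)=\dots=u_{4,k}(v)=0\quad\text{and}\quad|x_k(v)|<\tfrac1{10}\qquad\text{for all }k\ge1 .
$$

**Remark 5.2.** On this event, neither the discrete projections nor the rounded shadow ever equal $x^\star$. By Theorem 4.1, the orbit almost surely converges to a cycle of period greater than one. The expected number of independent restarts is at least $\exp(s^c)$, however long each run is allowed to last.

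The puzzle contains many copies of Example 3.2. We first show that solved blocks keep high levels forever. We then show that a copy in isolation is trapped with probability bounded below. Finally, we show that the high levels prevent the rest of the grid from disturbing it.

### 5.1 The puzzles

Take any completed $t^2\times t^2$ Sudoku grid. Choose at least $t^2/4$ of its filled entries with pairwise distinct rows, columns, boxes and digits. A greedy choice works, since each choice excludes fewer than $4t^2$ cells.

Index the rows, columns, boxes and digits of the $s\times s$ grid by pairs. An entry is then a pair $(v,e)$ of entries of the two smaller sizes, and a block is a product of two blocks of the same type. The product of the solution of Example 3.2 with the chosen grid is a completed grid $x^\star$. For each chosen $e$, erase the 13 entries $(v,e)$ corresponding to the empty cells of Example 3.2.

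Each chosen $e$ produces 52 unsolved blocks, which we call a *gadget*. Let $V_e$ be their union. Blocks through different chosen entries are disjoint, so the sets $V_e$ are disjoint. The candidates in $V_e$ are exactly the copies of the 27 candidates of Example 3.2. Hence $x^\star$ is the unique solution.

Call the entries $(v,e)\in V_e$ *core* entries, and the other entries of $V_e$ *outer* entries. Two blocks through $e$ have a further common entry only if one is a box block and the other is a row or column block. So each outer entry is of one of two kinds:

- a *private* entry lies in exactly one unsolved block;
- a *shared* entry lies in exactly two, neither of which is a cell block.

A gadget has $O(1)$ core entries and $O(\sqrt s)$ shared entries.

We write $\zeta_v\in\mathbb R^5$ for the initial values at $v$, and set
$$
\varepsilon=10^{-4},\qquad L=\sigma\sqrt{2\log s},\qquad k_0=\lceil\log^2s\rceil,\qquad\Lambda_k=(1-\varepsilon)\|a_{i,k}\|L\ge0.8L .
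$$
A quantity is *negligible* if it is $O(s^{-A})$ for every $A$. In (1), the terms with $j\ge k_0$ have negligible sum. The term $\varphi_k(\zeta_v)$ is negligible if $k\ge k_0$ and $\|\zeta_v\|\le s$.

### 5.2 The solved blocks

**Lemma 5.3.** *With probability at least $1-\exp(-s^{\varepsilon/3})$, every solved block has level at least $\Lambda_k$ at every step $k$.*

*Proof.* Let $K=s^{\varepsilon/4}$. Each entry satisfies $a_{i,k}(\zeta_v)\ge\Lambda_k+1$ with probability $s^{-(1-\varepsilon)^2+o(1)}$. Gaussian tail bounds and Chernoff's inequality therefore give the following with the stated probability:

- all coordinates of $z_0$ are at most $K$ in absolute value;
- for every $k$, each block, of type $i$ say, has more than $K^3$ non-given entries with $a_{i,k}(\zeta_v)\ge\Lambda_k$.

The union bound is needed only for $k\le k_0$, since later changes are negligible.

Say that a solved block *misses* when it does not pick its given entry. An entry that a block has not yet picked has score at least $a_{i,k}(\zeta_v)$ there. It thus suffices to show that no block misses more than $K^3$ times.

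Suppose this holds through step $T$. Then solved blocks have positive levels through step $T+1$. We show that each block has missed only $O(K^{5/2})$ times through step $T+1$, which closes the induction for large $s$. By (1), scores of non-given entries equal $\eta_i+O(K)$.

*An energy estimate.* Fix a gadget and a step $k\le T$. Let $\mathcal D$ be the set of the $O(s)$ non-candidates in $V_e$. Let $D$ be the number of picks of entries of $\mathcal D$, by any block, through step $k$. Put $E_k=\sum_{v\in V_e}\|\eta_k(v)\|^2$.

In one step, $E$ changes by $-2\sum\eta_i(v)$ plus $O(1)$ for each pick, where the sum runs over picks in $V_e$. Each unsolved block picks an entry whose $\eta_i$ is at least that of its entry in $x^\star$, minus $O(K)$. These 52 reference values sum to zero, because $\sum_i\eta_i=0$ at each entry. A pick by a solved block has $\eta_i\ge-O(K)$. Hence the steps containing a pick in $\mathcal D$ add at most $O(KD)$ to $E$.

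The remaining steps form at most $D+1$ runs, and we claim that each adds at most $O(K^2)$. Let $\mathcal U$ be the finite set of choices of one candidate in each block of the gadget. Let $P$ subtract, at each candidate, the mean of its four coordinates. During a run, $\eta$ changes only on the candidates. It changes there by $-Pu$, where $u\in\mathcal U$ maximizes $\langle\eta,Pu\rangle$ up to $O(K)$.

The average of $p^\circ$ and the solution of Example 3.2 is positive on all 27 candidates. Four copies of it form a relative interior point of $\operatorname{conv}\mathcal U$ in the kernel of $P$. With $Y=\operatorname{span}P\mathcal U$, this gives
$$
\max_{u\in\mathcal U}\langle\eta,Pu\rangle\ge c_1\|P_Y\eta\|
$$
for an absolute constant $c_1>0$. So $\|P_Y\eta\|$ decreases unless it is $O(K)$, and the component orthogonal to $Y$ is constant. This proves the claim. As $E_0=O(sK^2)$, we obtain
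$$
E_k=O\big(K^2(s+D)\big). \tag{4}
$$

Each $v\in\mathcal D$ lies in a solved block, of type $j$ say, which has picked it at most $K^3$ times. By (1), the numbers of picks of $v$ by its blocks $i$ and $j$ differ by the change in $\eta_j-\eta_i$. By Cauchy–Schwarz,
$$
D=O\big(sK^3+\sqrt{sE_k}\big).
$$
Together with (4), this yields $E_k=O(sK^5)$.

*Bounding the misses.* Every unsolved block therefore contains an entry with $\|\eta_k\|=O(K^{5/2})$. So all levels are at least $-O(K^{5/2})$ through step $T+1$. A coordinate $\eta_i$ decreases only when block $i$ picks the entry, so the same lower bound holds for every $\eta_i$. Since the four coordinates sum to zero, all scores of non-given entries are $O(K^{5/2})$.

Now fix a given entry. Let $b_i$ count the misses of its block of type $i$ through step $k$, and let $b=\sum_{i\le4}b_i$. The algorithm gives
$$
w_{i,k+1}-x_{k+1}=w_{i,1}-x_1+b_i-b/5,\qquad x_{k+1}\in[\tfrac15,1].
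$$
The quantity $b_i-b/5$ increases only when block $i$ misses, and at such a step the score of the given entry is at most $O(K^{5/2})$. Hence $b_i-b/5\le O(K^{5/2})$ through step $T+1$. Summing over $i\le4$ gives $b=O(K^{5/2})$. ∎

### 5.3 A gadget in isolation

The *isolated gadget* is the process (1) on $V_e$ in which the unsolved blocks pick as usual and the solved blocks never pick an entry of $V_e$. Fix a sufficiently small constant $\delta<\frac1{10}$. Call the gadget *lucky* if the following hold.

- **(L.1)** $\|\zeta_v\|\le(1+\varepsilon)L$ for all $v\in V_e$, and $\|\zeta_v\|\le\delta$ for all core entries other than the half entries.
- **(L.2)** In isolation, every pick is unique. All levels are at least $0.8L$ for $k\le k_0$, and at least $\frac13$ for all $k$.

This event depends only on the initial values in $V_e$. Note that (L.1) gives $|\varphi_k(\zeta_v)|\le0.6L$.

**Lemma 5.4.** *A gadget is lucky with probability at least some $c_0>0$, for all large $s$.*

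*Proof.* We prescribe the picks of the half entries and then verify that, with probability bounded below, the isolated gadget makes exactly these picks. Constants in $O(\delta)$ and $O(\delta s)$ do not depend on $\delta$.

*Step 1: initial values.* Fix a two-periodic schedule for $p^\circ$, as in Theorem 4.2. In it, each half entry is picked at one parity by its cell block and one other block, its *partner*. At the other parity it is picked by two *opposite* blocks. In each cell, designate one half entry as first and the other as second.

We condition on the following event, whose probability is positive and independent of $s$.

- Core entries other than half entries satisfy $\|\zeta_v\|\le\delta$.
- For a half entry, $\zeta_v$ is within $10\delta$ of the vector with coordinates $-0.35$ for the cell, $-0.05$ for each opposite block, $0.45$ for the partner, and $0$ in the fifth place.
- The value $\ell_v=\eta_{1,0}(v)$ lies in $0.35+[\delta,2\delta]$ for first entries, and in $0.35-[\delta,2\delta]$ for second entries.

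The $\ell_v$ remain independent and have bounded densities. The outer entries are unaffected by the conditioning.

Let $B$ be an unsolved block of type $i$. Its *tokens* are the numbers $\eta_{i,0}(v)-\frac34j$, for $v$ private in $B$ and $j\ge0$. A pick of such a $v$ *uses* the token equal to the current value of $\eta_i(v)$. Let $X_B(y)$ count the tokens above $y$. It is a sum of $s-O(\sqrt s)$ independent, identically distributed variables. Their mean $\mu(y)$ is smooth, with $\mu'<0$.

By the law of large numbers, Gaussian tails and union bounds, the following hold for every $B$ with probability $1-o(1)$.

- **(a)** Condition (L.1) holds. For each $k\le k_0$, more than $k_0$ private entries of $B$ have $a_{i,k}(\zeta_v)\ge0.8L$.
- **(b)** $X_B(y)=s\mu(y)+o(s)$ uniformly on $[0.3,0.8]$. Each subinterval of length $s^{-3/4}$ contains $\eta_{i,0}(v)$ for some private $v\in B$.
- **(c)** The tokens of $B$ in $[0.3,0.8]$ and the numbers $\ell_v$ are pairwise at least $s^{-3}$ apart.

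*Step 2: the forced process.* For a cell block $B$ with first entry $v$ and second entry $v'$, put
$$
T_v=1+X_B(\ell_v),\qquad T_{v'}=T_v+1+2\big(X_B(\ell_{v'})-X_B(\ell_v)\big). \tag{5}
$$
In the *forced process*, each half entry $v$ is picked

- by its cell block at steps $T_v,T_v+2,\dots$;
- by its opposite blocks at steps $T_v+1,T_v+3,\dots$;
- by its partner at steps $T_v+2,T_v+4,\dots$.

A block with no such duty at a given step is *free*, and picks its best outer entry. Almost surely there are no ties.

Call the process *synchronized* if each $T_v$ has the parity at which the cell block picks $v$ in the schedule. Then no block has two duties at once, and no block is free after step $\max T_v$. Since $T_{v'}-T_v$ is odd, synchronization concerns only the 13 first entries. Given the $\ell_v$, their times are independent sums of variables that take each of the values $0$ and $1$ with probability bounded below. So synchronization has probability $2^{-13}+o(1)$.

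By (b), there is a deterministic interval $J$ around $s\mu(0.35)$, of length $O(\delta s)$, which contains every $T_v$ at distance at least $\delta s$ from its ends. For small $\delta$ we have $J\subset(s\mu(0.39),s\mu(0.31))$. The estimates in the next step hold up to the end of $J$, even without synchronization and even if some $T_v$ are replaced by $\infty$.

*Step 3: private entries.* Until the end of $J$, a block $B$ has made fewer than $X_B(0.3)$ picks. By (a) and (3), all its free picks have positive score. Thus the two unsolved coordinates $\eta_i,\eta_{i'}$ of a shared entry stay above $-O(L)$. Their sum falls by $\frac12$ with each pick. It follows that
$$
\text{shared entries are picked }O(\sqrt s\,L)\text{ times in total, up to the end of }J. \tag{6}
$$

Let $\tau>k_0$ be the first step at which $B$ picks a score of at most $0.7$. By (b), more than $k_0+1$ private entries have initial values in $[0.692,0.698]$, and none is picked before $\tau$. So free picks through step $\tau+k_0$ have score at least $0.69$. By (a) and (3), the tokens they use exceed $0.4$. Hence (b) and (6) give $\tau+k_0<s\mu(0.39)$, which is before $J$ begins.

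At step $\tau$, all private entries of $B$ have $\eta_i<0.74$, by (3). An entry picked at or after $\tau$ subsequently has $\eta_i<0$ and score below $0.29$. From step $\tau+k_0$ on, every other private entry has score $\eta_i$ up to a negligible error. By (c), private picks from then on use the remaining tokens in decreasing order. In particular, once $B$ has made $N\ge X_B(0.4)$ private picks, it has used exactly its $N$ largest tokens.

During $J$, we have $N=s\mu(0.35)+O(\delta s)$. Therefore
$$
\text{during }J,\text{ the best private score in each block is }0.35+O(\delta). \tag{7}
$$
In a synchronized process there are no later free picks, so (7) remains true forever.

*Step 4: shared entries.* Assume synchronization. By (6), the first $\delta s$ steps of $J$ contain $k_0+1$ consecutive steps without a shared pick. At the last of them, every shared entry has $\eta_i,\eta_{i'}\le0.35+O(\delta)$, and the other terms in (1) are negligible.

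Suppose block $i$ later picks such an entry. Its score in that block becomes negative. Its score in block $i'$ is at most $0.35+\frac14+h_1+O(\delta)$. Once both blocks have picked it, both scores are at most $0.35-\frac12+2h_1+O(\delta)$, and by (7) it is not picked again. Hence
$$
\text{from step }\min T_v\text{ on, all shared scores in unsolved blocks are at most }0.75+O(\delta). \tag{8}
$$

We need a better bound during the first two steps after each $T_v$. We claim that, outside an event of probability $o(1)$,
$$
\begin{gathered}\text{shared scores are at most }0.35+O(\delta)\text{ in the opposite blocks of }v\text{ at step }T_v+1,\\ \text{and in the partner of }v\text{ at step }T_v+2.\end{gathered} \tag{9}
$$

To prove this, fix all initial values except $\zeta_v$. Consider the comparison process obtained by replacing $T_v$ with $\infty$. If $v$ is first in its cell, also replace the time of the second entry with $\infty$. This process does not depend on $\ell_v$, and by (6) it makes shared picks at $O(\sqrt s\,L)$ steps of $J$. By (b) and (5), each value of $T_v$ has conditional probability $O(s^{-3/4})$. So with probability $1-O(s^{-1/4}L)$, the comparison process makes no shared pick at $T_v+1$ or $T_v+2$.

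The two processes have the same shared scores through step $T_v+1$. At that step they differ among non-cell blocks only in the two opposite blocks, so neither makes a shared pick. The shared scores therefore also agree at $T_v+2$. In the comparison process, the blocks named in (9) are free at the stated steps and pick private entries. Now (7) gives (9). A union bound covers all 26 half entries.

*Step 5: the forced picks are the true picks.* A half entry $v$ receives $1,2,2,\dots$ picks at steps $T_v,T_v+1,T_v+2,\dots$. At step $T_v+j$, the sum in (1) is therefore
$$
F_j=h_j+2(h_1+\dots+h_{j-1}).
$$
We have $F_1=0.15$, $F_2=0.41$, and $0.48\le F_j\le0.534$ for $j\ge3$. Up to $O(\delta)$, the scores of $v$ are as follows. A star marks a forced pick.

| block | $j$ odd | $j\ge2$ even |
|---|---|---|
| cell | $F_j-0.4$ | $F_j+0.1$ ★ |
| opposite | $F_j+0.3$ ★ | $F_j-0.2$ |
| partner | $F_j-0.2$ | $F_j+0.3$ ★ |

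For small $\delta$, we compare these with the other scores.

- Unstarred scores are at most $0.334$, so they lose to the best private entry by (7).
- Starred scores in cell blocks are at least $0.51$, and cell blocks have no shared entries.
- The other starred scores are at least $0.78$ for $j\ge3$, which exceeds (8). For $j=1,2$ they are $0.45$ and $0.71$, which exceed (9).
- Through step $T_v$, the scores of $v$ outside its cell block are at most $0.05+O(\delta)$.
- Core entries other than half entries always have score at most $\delta$.

It remains to check the first pick of $v$. From step $k_0$ through step $T_v$, its cell score is $\ell_v$ up to a negligible error. A cell block is free at every step before its first entry starts, and at alternate steps between the two starts. By Step 3 and (c), formula (5) is precisely the first available step after all tokens above $\ell_v$ have been used. So $v$ first becomes the best entry of its cell at step $T_v$.

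Thus every forced or free pick is the unique best entry of its block, and the forced process is the isolated gadget. Its levels satisfy (L.2), by (a), Step 3 and (7). The conditional probability of all the events used is $2^{-13}-o(1)$. ∎

### 5.4 Proof of Theorem 5.1

There are at least $s/36$ gadgets, and their luck is independent. By Lemmas 5.3 and 5.4, with probability at least
$$
1-\exp(-s^{\varepsilon/3})-(1-c_0)^{s/36}\ge1-\exp(-s^{\varepsilon/4}),
$$
some gadget is lucky and all solved blocks have levels at least $\Lambda_k$. We show by induction on $k$ that this gadget makes the same picks in Algorithm 1 as in isolation.

Call an outer entry *extreme* if $a_{j,k}(\zeta_v)\ge\Lambda_k$ for some $k$ and some type $j$ whose block through $v$ is solved. We include three further assertions in the induction:

- an extreme entry is picked only by that block $j$;
- any other outer entry is picked only by unsolved blocks;
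- core entries other than half entries are never picked.

*Extreme entries.* Let $\theta=a_{j,k}/\|a_{j,k}\|$ for a pair $j,k$ that makes $v$ extreme. By (L.1),
$$
\|\zeta_v-L\theta\|^2\le(4\varepsilon+\varepsilon^2)L^2 .
$$
For $i\ne j$ we have $\langle\eta_{i,0},\theta\rangle=-1/(4\|a_{j,k}\|)\le-\frac14$. Hence $\eta_{i,0}(v)\le-L/5$.

At every step $k'$, the number $a_{j,k'}(\zeta_v)$ exceeds $\Lambda_{k'}$ by at most $2\varepsilon L$. Each pick by block $j$ lowers $\eta_j$ by $\frac34$, so this block has picked $v$ at most $\frac83\varepsilon L+O(1)$ times. The score of $v$ in any other block is therefore at most
$$
-L/5+\varepsilon L+\varphi_{k'}(\zeta_v)+O(1).
$$
This is always below $0.6L$, and it is negative after step $k_0$. So it is below the levels of the solved blocks and below the levels in (L.2). The same estimate shows that the isolated gadget never picks $v$.

*Other outer entries.* If such an entry has not been picked, its scores in solved blocks are below $\Lambda_k$ by definition. Otherwise, let $I$ be the non-empty set of unsolved types that have picked it. By (L.2), each such pick was made with $\eta_i\ge-O(1)$. Hence $\eta_i\ge-O(1)$ still holds for every $i\in I$, and the mean of $\eta_i$ over the types $i\notin I$ is at most $O(1)$.

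For a solved type $j$, the difference between $\eta_j$ and that mean is unchanged by picks from $I$. As a linear form in $\zeta_v$, it is orthogonal to $\varphi_k$ and has squared norm $1-1/(4-|I|)\le\frac23$. Thus
$$
w_{j,k}(v)\le(1+\varepsilon)L\sqrt{\tfrac23+\|\varphi_k\|^2}+O(1)<(1-\varepsilon)L\sqrt{\tfrac34+\|\varphi_k\|^2}=\Lambda_k ,
$$
and block $j$ does not pick $v$.

*Core entries.* Half entries lie in no solved block. The remaining core entries have scores at most $\delta$, which is below every relevant level.

It follows that all non-extreme entries of $V_e$ have the same scores as in isolation, and that no extreme entry competes with them in an unsolved block. This closes the induction.

In particular, the key entry $v$ of the lucky gadget is never picked, although $x^\star(v)=1$. Its five coordinates evolve by a non-expansive linear map, so $|x_k(v)|\le\|\zeta_v\|\le\delta<\frac1{10}$ for all $k$. ∎

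## 6 Conclusions

On Sudoku, the Douglas–Rachford method converges from almost every starting point with rate $\sqrt5/5$, but its limit may be a cycle around a fractional solution. Uniqueness of the solution does not exclude such cycles. On suitable large puzzles they capture all but a vanishing fraction of Gaussian starting points.

Theorem 5.1 is asymptotic, and we have not optimized its constants. It does not conflict with the high success rates seen on small puzzles. Its proof uses Gaussian tails and independent initial values in the five slots. Whether failure is also typical for uniform starts in the unit cube, or for starts on the diagonal, remains open.
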